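# The Limits of Order Based Screening for Pairwise Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Screened pairwise fusion lowers the cost of subgroup analysis by fusing only $m$ of the $n$ subjects, chosen from the ranks of the least squares residuals and from the covariates. We determine how accurate the subgroup intercepts can be after such a step. We consider a fixed number of well separated subgroups with unknown proportions $\pi_k$, Gaussian covariates of fixed dimension, and $n^c\le m\le n^{1-c}$. For Gaussian errors, no preselected set of residual ranks, even a random one, lets the screened oracle estimator improve uniformly on the mean squared error
$$\frac{\sigma^2}{n\pi_k}+\frac{d_k\sigma^2\log m}{6\pi_k^2m^2},$$
where $d_k\in\{1,2\}$ counts the neighbours of subgroup $k$. A randomized systematic screen attains this asymptotic variance. Such screens can therefore retain full-sample efficiency exactly when the number of fused pairs grows faster than $n\log n$. For unknown, group-specific sub-Gaussian error laws, the rate $n^{-1/2}+\sqrt{\log m}/m$ is minimax over all estimators, even if subjects may also be selected by their covariates.

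*Keywords:* Pairwise fusion, Sample screening, Minimax lower bound, Order statistics, Systematic sampling

## 1. Introduction

Regression with subject-specific intercepts is a standard model for populations with latent subgroups. Ma and Huang (2017) estimate the subgroups by penalizing all pairwise differences of intercepts, at a cost quadratic in the sample size $n$. To reduce this cost, Shao, Dong and Zheng (henceforth SDZ) proposed screened pairwise fusion. Their order based screen (OBS) keeps the subjects with the most extreme least squares residuals and covariates, and only these subjects are fused.

With $m$ retained subjects, Theorem 2 of SDZ asserts that screening adds an error of order $\sqrt{\log m}/m$. Their bound on the mean squared error of an intercept has a term of order $1/m$, and their simulations take $m$ proportional to $\sqrt n$. We ask how far these results can be improved by a better choice of ranks.

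The usual theory of subdata selection does not answer this question. Rules that use only covariates (Wang et al., 2019; Yang et al., 2026) leave a least squares intercept with variance at least $\sigma^2/m$. Residual ranks can do much better, since a few order statistics estimate a single normal mean at rate $n^{-1/2}$ (Mosteller, 1946). The difficulty with subgroups is that the ranks at which one group ends and the next begins are unknown.

The closest earlier work is in quadrature and sampling theory. Bounded monotone functions can be integrated from $m$ preselected nodes with error of order $1/m$ and no better, even with randomization (Kiefer, 1957; Novak, 1992; see also Gaillard et al., 2023). One unknown singularity imposes the same barrier on otherwise smooth functions (Plaskota and Wasilkowski, 2005). For equally spaced nodes, end effects and the variance contributed by jumps, including the factor $1/12$, are classical (Yates, 1948; Kiêu et al., 1999). These ideas motivate our construction. Our problem also requires optimizing the constant over all designs, for an unbounded random integrand whose ordering depends on a fitted regression.

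Our contributions are fourfold. All concern finitely many well separated subgroups, Gaussian covariates of fixed dimension and $n^c\le m\le n^{1-c}$. The first three assume Gaussian errors.

First, the screened oracle estimator is inconsistent under OBS, so the bound asserted by SDZ needs a different screen. Second, and mainly, we prove a lower bound for this estimator under every preselected set of residual ranks. It identifies the rate $\sqrt{\log m}/m$, the exact constant and the best possible limit law. That law is uniform for the two outer subgroups and triangular for the others. Third, we give a screen that attains the bound, and thereby remove the $1/m$ term from the asymptotic mean squared error. Fourth, for unknown group-specific sub-Gaussian error laws, neither a covariate step nor another estimator improves the rate.

The main proof rests on an integrality argument. When a group boundary passes a retained subject, the sum of retained errors in that group jumps by about $\sigma\sqrt{2\log m}$. We show that the sum is locally an integer multiple of this quantity plus a rapidly varying linear function of the boundary. No consistent screen can make the two cancel.

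## 2. Model specification

*Notations:* $\Phi$ and $\varphi$ are the standard normal distribution function and density, $\|\cdot\|$ is the Euclidean norm, and $z_\pm=\max(\pm z,0)$. Limits are taken as $n\to\infty$, and
$$L=\sqrt{2\log m}.$$

Fix $K\ge2$, $p\ge1$, $\sigma>0$ and a positive definite $p\times p$ matrix $\boldsymbol\Sigma$. We observe
$$y_i=\alpha_{g_i}+\boldsymbol x_i^T\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The latent labels are i.i.d. with $\mathbb P(g_i=k)=\pi_k$. The rows $\boldsymbol x_i$ of $\boldsymbol X$ are i.i.d. $N(\boldsymbol0,\boldsymbol\Sigma)$ and independent of the labels. Write $\mathcal G_k=\{i:g_i=k\}$ and $n_k=|\mathcal G_k|$.

Put $t_k=\pi_1+\dots+\pi_k$, so that $t_0=0$ and $t_K=1$. The unknown vector $\boldsymbol t=(t_1,\dots,t_{K-1})$ lies in a fixed box $\Pi=I_1\times\dots\times I_{K-1}$. Here $I_1<\dots<I_{K-1}$ are disjoint closed intervals in $(0,1)$ of positive, but arbitrarily small, length.

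Following SDZ, define $\hat{\boldsymbol\beta}_{ols}=(\boldsymbol X^T\boldsymbol X)^{-1}\boldsymbol X^T\boldsymbol y$ and the pseudo response $\tilde{\boldsymbol y}=\boldsymbol y-\boldsymbol X\hat{\boldsymbol\beta}_{ols}$. We study two classes of screens. Both may depend on $\Pi$, but not on $\boldsymbol t$.

- A **rank screen** of size $m$ is a possibly random set $A\subset\{1,\dots,n\}$ with $|A|=m$, independent of the labels and the data. It retains $S=\{i:\operatorname{rank}(\tilde y_i)\in A\}$.
- An **order based screen** with budget $m$ chooses sets $A$ and $T$, each of size at most $m$, from $\boldsymbol X$ and independent randomness. It retains $S=T\cup\{i:\operatorname{rank}(\tilde y_i)\in A\}$.

OBS, as implemented in Algorithm 1 of SDZ, belongs to the second class with $m=2pr$. Its set $A$ consists of the $m/2$ lowest and $m/2$ highest ranks. Its set $T$ takes $r$ subjects from each end of each covariate.

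The fusion step minimizes
$$\frac12\sum_{i\in S}(y_i-\mu_i-\boldsymbol x_i^T\boldsymbol\beta)^2+\sum_{i<j,\ i,j\in S}p_\gamma(|\mu_i-\mu_j|,\lambda), \tag{2}$$
where $p_\gamma$ is the MCP or SCAD penalty with fixed $\gamma$. Both penalties have slope $\lambda$ at $0+$ and are constant beyond $\gamma\lambda$.

The target of (2) is the **screened oracle** $(\hat{\boldsymbol\alpha}_S,\hat{\boldsymbol\beta}_S)$, the least squares fit of (1) on $S$ with the true labels. We count its error as infinite if this fit is not unique. The same fit on all subjects is denoted by $(\hat{\boldsymbol\alpha}^{or},\hat{\boldsymbol\beta}^{or})$. Finally, let $S_k=S\cap\mathcal G_k$ and $m_k=|S_k|$.

## 3. Algorithm

Our screen takes almost equally spaced ranks. It is centred at both ends of the ranking, and a small random warp makes its position near each interior boundary unpredictable. We call it the *dithered screen*.

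***step* 1** Compute and sort $\tilde{\boldsymbol y}$.

***step* 2** Draw independent $\xi_1,\xi_2$ uniformly from $[0,1]$, and set
$$H(u)=mu+\sqrt L\,u(1-u)(\xi_1+\xi_2u).$$

***step* 3** Retain rank $r$ if $\lfloor H(r/n)+\frac12\rfloor>\lfloor H((r-1)/n)+\frac12\rfloor$.

***step* 4** Apply (2) to the retained subjects.

We have $H(0)=0$, $H(1)=m$ and $H'=m+O(\sqrt L)$. Hence exactly $m$ ranks are retained once $m$ and $n/m$ are large. Screening takes $O(np^2+n\log n)$ operations.

## 4. Theoretical Properties

**Assumption 1.** For a fixed $c\in(0,1/2)$, $n^c\le m\le n^{1-c}$. Moreover, $\alpha_{k+1}-\alpha_k\ge3\sigma\sqrt{\log n}$ for $k<K$, and $\max_k|\alpha_k|\le\sigma\log n$.

**Assumption 2.** The errors are i.i.d. $N(0,\sigma^2)$, independent of the labels and of $\boldsymbol X$.

**Assumption 3.** Given the labels and $\boldsymbol X$, the errors are independent, and the law of $\epsilon_i$ depends only on $g_i$ and $n$. These laws have mean zero and a common variance, and $\mathbb Ee^{s\epsilon_i}\le e^{\sigma^2s^2/2}$ for all real $s$ under each of them.

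A gap of order $\sigma\sqrt{\log n}$ is what exact recovery of the labels requires; see the discussion in Stokell et al. (2021). We begin with the original screen.

**Proposition 1.** *Under Assumptions 1 and 2, there is a constant $c'>0$ such that OBS satisfies*
$$\mathbb P\big(\max\{|\hat\alpha_{1S}-\alpha_1|,\|\hat{\boldsymbol\beta}_S-\boldsymbol\beta\|\}\ge c'\big)\to1.$$

The proof also applies to independent random-sign covariates, which meet the design condition of SDZ with probability tending to one. Their Theorem 2 therefore does not hold for OBS as stated.

Let $d_k=1$ for $k\in\{1,K\}$ and $d_k=2$ otherwise. Let $V_k$ be a sum of $d_k$ independent uniform variables on $[-\frac12,\frac12]$, and define
$$R_k=\frac{\sigma^2}{n\pi_k}+\frac{d_k\sigma^2\log m}{6\pi_k^2m^2}.$$

**Theorem 1.** *Under Assumptions 1 and 2, consider any sequence of rank screens of size $m$.*

*(i) Let $\boldsymbol t$ be uniform on $\Pi$, and suppose that $\hat{\boldsymbol\alpha}_S-\boldsymbol\alpha\to\boldsymbol0$ in probability. Then, for every $k$ and $x\ge0$,*
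$$\limsup_n\ \mathbb P\big(m_k|\hat\alpha_{kS}-\hat\alpha_k^{or}|\le x\sigma L\big)\le\mathbb P(|V_k|\le x).$$

*(ii) Without any consistency assumption, for every sequence $M_n\to\infty$,*
$$\liminf_n\ \sup_{\boldsymbol t\in\Pi}\max_k\ \mathbb E_{\boldsymbol t}\min\left\{\frac{(\hat\alpha_{kS}-\alpha_k)^2}{R_k},M_n\right\}\ge1. \tag{3}$$

The truncation only strengthens (3). It shows that the bound is not caused by rare, very large errors. Both parts of the theorem are sharp.

**Theorem 2.** *Under Assumptions 1 and 2, the dithered screen has the following properties along every sequence of $\boldsymbol t\in\Pi$.*

*(i) For every $k$, $m_k/(m\pi_k)\to1$ in probability, and*
$$\left(\frac{\sqrt{n\pi_k}}{\sigma}(\hat\alpha_k^{or}-\alpha_k),\ \frac{m\pi_k}{\sigma L}(\hat\alpha_{kS}-\hat\alpha_k^{or})\right)\xrightarrow{d}(\zeta,V_k),$$
*where $\zeta\sim N(0,1)$ is independent of $V_k$. The supremum in (3) tends to one if $M_n\to\infty$ slowly enough.*

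*(ii) If $m\lambda/L\to\infty$ and $\gamma\lambda\le\sigma\sqrt{\log n}$, the screened oracle is a local minimizer of (2) with probability tending to one.*

**Corollary 1.** *Under Assumptions 1 and 2, there are rank screens with $\sqrt n(\hat{\boldsymbol\alpha}_S-\hat{\boldsymbol\alpha}^{or})\to\boldsymbol0$ in probability for every $\boldsymbol t\in\Pi$ if and only if $m^2/(n\log n)\to\infty$.*

At the threshold $m\sim\omega\sqrt{n\log n}$, the optimal screen multiplies the full-sample asymptotic variance by $1+d_k/(12\pi_k\omega^2)$. With $m$ proportional to $\sqrt n$, every rank screen loses a factor of order at least $\log n$ in worst-case mean squared error.

We now allow a covariate step and an arbitrary estimator. Call $\tilde\alpha_1$ a *screened estimator* if it is a function of the retained responses, $\boldsymbol X$, all true labels, the complete ranking of $\tilde{\boldsymbol y}$, $\hat{\boldsymbol\beta}_{ols}$, the true $\boldsymbol\beta$, and the screen's randomness.

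**Theorem 3.** *Let $\mathcal P_n$ be the family of models satisfying Assumptions 1 and 3 with $\boldsymbol t\in\Pi$. There is $c_0>0$, depending only on $K$, $p$ and $\Pi$, such that all order based screens with budget $m$ and all screened estimators satisfy*
$$\liminf_n\ \sup_{\mathcal P_n}\ \mathbb P\left(|\tilde\alpha_1-\alpha_1|\ge c_0\sigma\Big(\frac1{\sqrt n}+\frac Lm\Big)\right)\ge\frac18.$$
*Under the dithered screen, the mean of $\tilde y_i$ over $S_k$ estimates $\alpha_k$ with error $O_P(n^{-1/2}+L/m)$, uniformly over $\mathcal P_n$.*

The proofs are in the appendices.

## 5. Discussion

In our setting, the order $\sqrt{\log m}/m$ proposed by SDZ is the correct price of order based screening for the intercepts. It can be attained by spreading the retained ranks through the sample. The constant in Theorem 1 is asymptotic, and our remainder bounds decay only logarithmically.

Theorem 1 concerns unweighted least squares after a rank screen. Theorem 3 covers covariate steps and all screened estimators, but it gives only the order and uses non-Gaussian errors. Neither covers rules that choose the retained ranks after inspecting the responses, for example by locating gaps between groups. Neither covers a final refit on all $n$ responses. Finding the exact constant in Theorem 3, or the analogue of Theorem 1 for heavy-tailed errors, is left for future work.

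## Appendix A. Proof of Proposition 1

In all appendices we take $\sigma=1$, $\boldsymbol\Sigma=\boldsymbol I$ and $\boldsymbol\beta=\boldsymbol0$, as equivariance permits. Constants $C$ depend only on $K,p,c,\Pi$. Note that $L^2\asymp\log n$.

We first record two facts that hold under Assumptions 1 and 3, and hence under Assumptions 1 and 2. Given $\boldsymbol y$, the vector $\boldsymbol X^T\boldsymbol y$ is $N(\boldsymbol0,\|\boldsymbol y\|^2\boldsymbol I)$, and $\|\boldsymbol y\|=O_P(\sqrt n\log n)$. Therefore
$$\|\hat{\boldsymbol\beta}_{ols}\|=O_P(n^{-1/2}\log n),\qquad\max_i|\boldsymbol x_i^T\hat{\boldsymbol\beta}_{ols}|=o_P(1). \tag{A.1}$$
Also $\max_i|\epsilon_i|\le1.45\sqrt{\log n}$ with probability tending to one. With $N_k=n_1+\dots+n_k$, it follows that group $k$ occupies the ranks $N_{k-1}+1,\dots,N_k$ with probability tending to one.

*Proof of Proposition 1.* All statements below hold with probability tending to one. The $m/2$ highest ranks lie outside group 1. Since $m/n\le n^{-c}$, (A.1) shows that the $m/2$ lowest ranks lie in group 1 and have $\epsilon_i\le-\sqrt{c\log n}$. The set $T$ is independent of the errors, so $\sum_{i\in T}|\epsilon_i|=O_P(m)$. As $m_1\le3m/2$, the mean error over $S_1$ satisfies $\bar\epsilon_{S_1}\le-\sqrt{c\log n}/4$.

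The normal equation for group 1 reads
$$\bar\epsilon_{S_1}=\hat\alpha_{1S}-\alpha_1+\bar{\boldsymbol x}_{S_1}^T(\hat{\boldsymbol\beta}_S-\boldsymbol\beta).$$
The result follows because $\max_i\|\boldsymbol x_i\|\le2\sqrt{\log n}$. For random-sign covariates, (A.1) holds by a second moment bound and the argument is unchanged. □

## Appendix B. Proof of Theorem 1

The first lemma removes the dependence created by the fitted regression.

**Lemma 1.** *Under Assumptions 1 and 2, and for any rank screen, the model can be realized together with i.i.d. standard normal variables $Z_1,\dots,Z_n,\zeta_1,\dots,\zeta_K$, independent of $(\boldsymbol t,\boldsymbol g,A)$, with the following properties.*

*With probability tending to one, $\tilde{\boldsymbol y}$ has the same ranking as $U_i=t_{g_i-1}+\pi_{g_i}\Phi(Z_i)$. Let $\bar Z_k$ be the mean of $Z_i$ over $\mathcal G_k$, and put*
$$F_k=\sum_{i\in S_k}(Z_i-\bar Z_k),\qquad Q=\sum_{i\in S}Z_i^2.$$
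*Then $\hat\alpha^{or}_k-\alpha_k=\zeta_k/\sqrt{n\pi_k}+o_P(n^{-1/2})$. On the event $\min_lm_l\ge1$,*
$$\hat\alpha_{kS}-\hat\alpha_k^{or}=(1+o_P(1))\frac{F_k}{m_k}+O_P\Big(\frac{\sqrt Q}{m\sqrt{m_k}}\Big)+o_P(1/m). \tag{B.1}$$

*Proof.* Condition on the labels, for which we may assume $n_k\asymp n$. Let $\bar{\tilde y}_k$ and $\boldsymbol w_k$ be the mean and the centred vector of the pseudo responses in group $k$. Decompose the centred covariate matrix of that group as $\boldsymbol w_k\boldsymbol c_k^T+\boldsymbol E_k$, where $\boldsymbol E_k^T\boldsymbol w_k=\boldsymbol0$. By (A.1), in probability,
$$\|\boldsymbol w_k\|^2/n_k\to1,\qquad\|\boldsymbol c_k\|=O_P(n^{-1/2}\log n),\qquad\boldsymbol E_k^T\boldsymbol E_k/n_k\to\boldsymbol I.$$

Within each group, multiply $(\boldsymbol X,\boldsymbol\epsilon)$ on the left by an independent uniformly random orthogonal matrix that fixes $\boldsymbol1$. This preserves the law of the data. It also preserves all group means and Gram matrices. Hence it preserves the three quantities above, both full-sample fits, and $\zeta_k:=\sqrt{n_k}\,\bar\epsilon_{\mathcal G_k}$.

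The orthonormal frames $(\boldsymbol w_k/\|\boldsymbol w_k\|,\ \boldsymbol E_k(\boldsymbol E_k^T\boldsymbol E_k)^{-1/2})$ are thus uniform in $\boldsymbol1^\perp$, independent of each other and of the preserved quantities. We may realize the $k$th frame as
$$\left(\frac{\boldsymbol Z-\bar Z_k\boldsymbol1}{\|\boldsymbol Z-\bar Z_k\boldsymbol1\|},\ \ \boldsymbol P\boldsymbol N(\boldsymbol N^T\boldsymbol P\boldsymbol N)^{-1/2}\right).$$
Here $\boldsymbol Z\in\mathbb R^{n_k}$ and $\boldsymbol N\in\mathbb R^{n_k\times p}$ have independent standard normal entries, and $\boldsymbol P$ projects onto $\{\boldsymbol1,\boldsymbol Z\}^\perp$.

The rows of $(\boldsymbol I-\boldsymbol P)\boldsymbol N$ are uniformly $O_P(\sqrt{\log n/n})$. Writing $\boldsymbol\nu_i$ for the rows of $\boldsymbol N$, we obtain, uniformly over $i\in\mathcal G_k$,
$$\tilde y_i=\bar{\tilde y}_k+\tau_k(Z_i-\bar Z_k),\qquad\boldsymbol x_i=\boldsymbol\Omega_k\boldsymbol\nu_i+O_P(n^{-1/2}\log^{3/2}n),$$
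where $\tau_k\to1$ and $\boldsymbol\Omega_k\to\boldsymbol I$ in probability. This proves the claim about rankings. From now on we define $S$ through the ranks of $\boldsymbol U$, so that $S$ is independent of the $\boldsymbol\nu_i$.

The last remainder is $o_P(m^{-1/2})$. Consequently $\sum_{i\in S_k}a_i\boldsymbol x_i=O_P(\|\boldsymbol a\|)$ for any weights determined by $(\boldsymbol g,\boldsymbol Z,A)$. Also, the pooled within-group Gram matrix of the retained covariates is $m(\boldsymbol I+o_P(1))$.

Replacing $\boldsymbol y$ by $\tilde{\boldsymbol y}$ in the screened fit leaves the intercepts unchanged. By the preceding bounds, the resulting slope $\hat{\boldsymbol b}$ is $O_P(\sqrt Q/m)$, and
$$m_k(\hat\alpha_{kS}-\bar{\tilde y}_k)=\tau_kF_k-\sum_{i\in S_k}\boldsymbol x_i^T\hat{\boldsymbol b}=\tau_kF_k+O_P(\sqrt{m_kQ}/m).$$
Finally, $\bar{\tilde y}_k-\hat\alpha_k^{or}=\bar{\boldsymbol x}_{\mathcal G_k}^T(\hat{\boldsymbol\beta}^{or}-\hat{\boldsymbol\beta}_{ols})=O_P(n^{-1}\log n)$, and $\hat\alpha_k^{or}-\alpha_k=\bar\epsilon_{\mathcal G_k}+O_P(1/n)$. □

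For the next two lemmas, assume the hypotheses of Theorem 1(i). Since $Q=O_P(mL^2)$, consistency and (B.1) give
$$\sum_{i\in S_k}Z_i=o_P(m)\quad\text{for every }k. \tag{B.2}$$

Given $\boldsymbol t$, the $U_i$ are i.i.d. uniform on $(0,1)$. Hence $(\boldsymbol U,S)$ **is independent of** $\boldsymbol t$. Subject $i$ belongs to group $k$ when $t_{k-1}<U_i<t_k$, and then $Z_i=\Phi^{-1}((U_i-t_{k-1})/\pi_k)$. We may therefore move $\boldsymbol t$ while holding $(\boldsymbol U,S)$ fixed. Primes will denote quantities computed at a moved value $\boldsymbol t'$.

**Lemma 2.** *We have $\sum_{i\in S}|Z_i|=O_P(m)$, $Q=O_P(mL)$, and $m/m_k=O_P(1)$ for every $k$.*

*Proof.* For $i\in S_k$ with $k<K$, the bound $1-\Phi(z)\le e^{-z^2/2}$, valid for $z\ge0$, gives $(Z_i)_+^2\le2\log(1/|t_k-U_i|)$. Averaging over $t_k$ yields
$$\mathbb E\sum_{i\in S_k}(Z_i)_+^2\le Cm. \tag{B.3}$$
The same holds for negative parts when $k>1$. In an outer group, (B.2) controls the sum of the remaining parts. This proves the first claim. The second follows from $\max_i|Z_i|=O_P(L)$.

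For the third, fix $k<K$ and a small $\eta>0$, and increase $t_k$ by $\eta$. Work on the event $\boldsymbol t'\in\Pi$, whose probability is at least $1-C\eta$. On this event the law of $\boldsymbol t'$ is dominated by that of $\boldsymbol t$. Thus (B.2), (B.3) and the first claim also hold at $\boldsymbol t'$.

For $i\in S_k$ we have $\Phi(Z_i')=\Phi(Z_i)\pi_k/(\pi_k+\eta)$. The Mills ratio bound $\varphi(z)/\Phi(z)\le1+z_-$ then gives $Z_i-Z_i'\ge\log(1+\eta)/(1+|Z_i'|)$. At most $m_{k+1}$ retained subjects enter group $k$. Using (B.2) at both values, (B.3), and Cauchy–Schwarz twice,
$$\frac{m_k^2\log(1+\eta)}{\sum_{i\in S_k}(1+|Z_i'|)}\le\sum_{i\in S_k}(Z_i-Z_i')=\sum_{i\in S_k'\setminus S_k}Z_i'+o_P(m)\le O_P(\sqrt{m\,m_{k+1}})+o_P(m).$$
Therefore $(m_k/m)^2\le O_P(1)\sqrt{m_{k+1}/m}+o_P(1)$ on this event.

Any subsequential weak limit $\boldsymbol\rho$ of $(m_1,\dots,m_K)/m$ thus has $\mathbb P(\rho_k>0,\rho_{k+1}=0)\le C\eta$. As $\eta$ is arbitrary, this probability is zero. Decreasing $t_k$ gives the same conclusion with $k$ and $k+1$ exchanged. Since $\sum_k\rho_k=1$, all $\rho_k$ are positive almost surely. □

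**Lemma 3.** *Let $(\boldsymbol t,\boldsymbol\rho,\boldsymbol W)$ be a subsequential weak limit of $(\boldsymbol t,(m_k/m)_k,(F_k/L)_k)$, with $W_k\in[-\infty,\infty]$. Then, for all $k$ and $x\ge0$,*
$$\mathbb P(|W_k|\le x\mid\boldsymbol t,\boldsymbol\rho)\le\mathbb P(|V_k|\le x)\quad\text{almost surely}.$$

*Proof.* Write $(a,b)=(t_{k-1},t_k)$. We give the proof for $d_k=2$. For an outer group, leave the endpoint $0$ or $1$ fixed, omit the clipping on that side, and drop the derivatives and terms belonging to that endpoint.

*Step 1: a small perturbation.* Let $h=L^{5/4}/m$. Set $a'=a+h\chi_1$ and $b'=b+h\chi_2$, where $\chi_1,\chi_2$ are new independent uniform variables on $[0,1]$. The laws of $(\boldsymbol U,S,\boldsymbol t')$ and $(\boldsymbol U,S,\boldsymbol t)$ differ by $O(h)$ in total variation. Averaging over $\boldsymbol t$ gives, for all $l$,
$$m_l'-m_l=O_P(mh),\qquad n_l'-n_l=O_P(nh). \tag{B.4}$$

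*Step 2: separating the jumps.* Let $s=L/m$ and $\Lambda=\Phi^{-1}(1-s)$, so that $\Lambda/L\to1$. Let $q$ be $\Phi^{-1}$ clipped to $[-\Lambda,\Lambda]$ and extended by constants outside $(0,1)$. With $v=(u-a)/(b-a)$, write
$$z_{a,b}(u):=\Phi^{-1}(v)I(0<v<1)=q(v)+\Lambda I(u\le a)-\Lambda I(u\ge b)+e_{a,b}(u). \tag{B.5}$$
Here $|e_{a,b}(u)|=(|\Phi^{-1}(v)|-\Lambda)_+$ on $0<v<1$, and it is zero elsewhere.

For fixed $u$, the variable $v$ has density at most $C$ on $(0,s)\cup(1-s,1)$. To see this, vary $a$ for the first interval and $b$ for the second. Since $\int_\Lambda^\infty(1-\Phi)\le s/\Lambda$,
$$\mathbb E\sum_{i\in S}|e_{a,b}(U_i)|\le Cms/\Lambda=O(1). \tag{B.6}$$
The same bound holds at $(a',b')$.

*Step 3: the continuous part is locally linear and steep.* Let $\Psi(a,b)=\sum_{i\in S}q((U_i-a)/(b-a))$. The partial derivatives of a summand are
$$-\frac{(1-v)\dot q(v)}{b-a}\quad\text{and}\quad-\frac{v\dot q(v)}{b-a},$$
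where $\dot q$ is the derivative of $q$.

On the unclipped range, the numerators are the monotone functions $(1-\Phi(z))/\varphi(z)$ and $\Phi(z)/\varphi(z)$ of $z=\Phi^{-1}(v)$. Elsewhere they vanish. Both are bounded by
$$\Gamma:=1/\varphi(\Lambda)\le1/(s\Lambda)\le Cm/L^2.$$
Since $v$ is monotone in each endpoint, each partial derivative has total variation at most $C\Gamma$ along any axis-parallel segment in a small neighbourhood of the box.

A function $f$ of bounded variation satisfies $\int|f(x+h)-f(x)|\,dx\le h\operatorname{TV}(f)$. Apply this one coordinate at a time, and integrate along the segment from $(a,b)$ to $(a',b')$. With $(D_1,D_2)=-\nabla\Psi(a,b)$, we obtain
$$\mathbb E\big|\Psi(a',b')-\Psi(a,b)+hD_1\chi_1+hD_2\chi_2\big|\le Cmh^2\Gamma=O(\sqrt L). \tag{B.7}$$

By the Mills ratio bound, both $D_1$ and $D_2$ are at least
$$\sum_{i\in S_k,\ |Z_i|<\Lambda}\frac1{1+|Z_i|}.$$
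At least half of the subjects in $S_k$ have $|Z_i|\le2\sum_{j\in S}|Z_j|/m_k$, which is $O_P(1)$ by Lemma 2. Hence $m/D_j=O_P(1)$. Since $mh/\Lambda\to\infty$, we conclude that
$$\omega_j:=hD_j/\Lambda\to\infty\quad\text{in probability}. \tag{B.8}$$

*Step 4: the centring is locally constant.* Write $m_k\bar Z_k=(m_k/n_k)G$, where $G=\sum_{i=1}^nz_{a,b}(U_i)=O_P(\sqrt n)$. We claim that
$$\int_0^1(z_{a',b'}-z_{a,b})^2\,du\le CL^2h.$$
In (B.5), the indicators contribute at most $C\Lambda^2h$ and the remainders at most $Cs$. The change in $q(v)$ is bounded by $Ch\Gamma\le C$. Its $L^1$ norm is at most $Ch\Lambda$, because $\int v\dot q(v)\,dv$ and $\int(1-v)\dot q(v)\,dv$ are at most $\Lambda+1$. This proves the claim.

Both $z_{a,b}$ and $z_{a',b'}$ integrate to zero, so $G'-G=O_P(L\sqrt{nh})$. With (B.4) and $m\le n^{1-c}$,
$$m_k'\bar Z_k'-m_k\bar Z_k=O_P\big(mh/\sqrt n+mL\sqrt{h/n}\big)=o_P(1). \tag{B.9}$$

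*Step 5: integrality.* Let $\mathcal F$ be the $\sigma$-field generated by $(\boldsymbol U,S,\boldsymbol t)$. Equations (B.5)–(B.9) give
$$F_k'/\Lambda=Y_0+Y_1+Y_2+o_P(1),$$
where $Y_0$ is $\mathcal F$-measurable and
$$Y_1=\#\{i\in S:U_i\le a+h\chi_1\}-\omega_1\chi_1,\qquad Y_2=-\#\{i\in S:U_i\ge b+h\chi_2\}-\omega_2\chi_2.$$

Given $\mathcal F$, the variables $Y_1,Y_2$ are independent, and $Y_j\equiv-\omega_j\chi_j$ modulo one. The fractional part of $Y_j$ thus has density at most $1+1/\omega_j$. Reduction modulo one does not increase the Lebesgue measure of a set, so $Y_j$ itself has density at most $1+1/\omega_j$.

We now use the Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7). For nonnegative integrable $f_1,f_2,f_3$, the integral $\iint f_1(u)f_2(v)f_3(u+v)\,du\,dv$ does not decrease when each function is replaced by its symmetric decreasing rearrangement.

Take $f_1,f_2$ to be densities bounded by $D$, and $f_3$ the indicator of an interval of length $2x$. After rearrangement, each density is integrated against a symmetric decreasing function. Replacing each in turn by the centred uniform density of height $D$ cannot decrease the integral. The integral is therefore at most $\mathbb P(|V_k|\le Dx)$. For $d_k=1$ this bound follows directly from the density bound.

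By (B.8), for any $x<x'$,
$$\mathbb P(|F_k'|/L<x\mid\mathcal F)\le\mathbb P(|V_k|\le x')+o_P(1).$$
Multiply by $f(\boldsymbol t,(m_l/m)_l)$, where $f\ge0$ is continuous, and take expectations. Step 1 and the portmanteau theorem give
$$\mathbb E\big[f(\boldsymbol t,\boldsymbol\rho)I(|W_k|<x)\big]\le\mathbb P(|V_k|\le x')\,\mathbb Ef(\boldsymbol t,\boldsymbol\rho).$$
The distribution function of $|V_k|$ is continuous, so the lemma follows. □

*Proof of Theorem 1.* Lemmas 1 and 2 give
$$m_k(\hat\alpha_{kS}-\hat\alpha_k^{or})=(1+o_P(1))F_k+o_P(L). \tag{B.10}$$
Part (i) follows from Lemma 3 and the portmanteau theorem.

For (ii), suppose that the supremum in (3) is at most $1-\eta$ along a subsequence, for some $\eta>0$. Since $R_k\to0$ uniformly and $M_n\to\infty$, the estimator is consistent along this subsequence when $\boldsymbol t$ is uniform. Thus Lemmas 2 and 3 apply. Pass to a further subsequence on which the limit in Lemma 3 exists and $\sqrt nL/m\to\vartheta\in[0,\infty]$.

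If $\vartheta=0$, then $n\pi_kR_k\to1$, and
$$\sqrt{n\pi_k}(\hat\alpha_{kS}-\alpha_k)=\zeta_k+(1+o_P(1))\sqrt{n\pi_k}\,F_k/m_k+o_P(1).$$
As $\zeta_k$ is independent of $(\pi_k,F_k,m_k)$, every limit law on the extended line has second moment at least one. By Fatou's lemma this contradicts the bound $1-\eta$.

If $\vartheta>0$, then, with $1/\infty=0$,
$$\frac mL(\hat\alpha_{kS}-\alpha_k)\xrightarrow{d}\frac{\zeta_k}{\vartheta\sqrt{\pi_k}}+\frac{W_k}{\rho_k},\qquad\frac{m^2R_k}{L^2}\to\frac1{\vartheta^2\pi_k}+\frac{d_k}{12\pi_k^2}.$$
Multiply the assumed bound for group $k$ by $\pi_k^3m^2R_k/(d_kL^2)$, sum over $k$, and average over $\boldsymbol t$. With $\Theta=\mathbb E\sum_k\pi_k^2/(d_k\vartheta^2)$, Fatou's lemma and the independence of $\zeta_k$ give
$$\Theta+\mathbb E\sum_k\frac{\pi_k^3W_k^2}{d_k\rho_k^2}\le(1-\eta)\Big(\Theta+\frac1{12}\Big).$$
Lemma 3 implies $\mathbb E(W_k^2\mid\boldsymbol t,\boldsymbol\rho)\ge d_k/12$. Jensen's inequality gives $\sum_k\pi_k(\rho_k/\pi_k)^{-2}\ge1$. The left side is therefore at least $\Theta+1/12$, a contradiction. □

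## Appendix C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2(i).* Let $B_r=H(r/n)-\lfloor H(r/n)+\frac12\rfloor$. Then $|B_r|\le\frac12$, $B_0=B_n=0$, and
$$I(r\in A)=H(r/n)-H((r-1)/n)-(B_r-B_{r-1}).$$
Put $a=N_{k-1}$ and $b=N_k$. Summing over $a<r\le b$ gives $m_k=mn_k/n+O(\sqrt L)$, which proves the first claim.

Let $f_{a+1}\le\dots\le f_b$ be the ordered values of $Z_i-\bar Z_k$ in group $k$. They sum to zero, so summation by parts gives
$$F_k=f_{a+1}B_a-f_bB_b+\sum_{r=a+1}^{b-1}B_r(f_{r+1}-f_r)+O\Big(\frac{\sqrt L}n\sum_r|f_r|\Big). \tag{C.1}$$
The last term is $O_P(\sqrt L)$.

For an inner group, the linear map from $(\xi_1,\xi_2)$ to the values of $u(1-u)(\xi_1+\xi_2u)$ at $u=a/n$ and $u=b/n$ has a bounded inverse with probability tending to one. Every nonconstant Fourier coefficient of the law of $(B_a,B_b)$ therefore tends to zero, because $\sqrt L\to\infty$. So $(B_a,B_b)$ converges to a pair of independent uniform variables. For an outer group, one of them is zero and the other converges to a uniform variable.

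We next show that
$$F_k=-L(B_a+B_b)+o_P(L). \tag{C.2}$$
Let $v_1<\dots<v_{n_k}$ be the ordered values of $\Phi(Z_i)$ in group $k$, with $v_0=0$ and $v_{n_k+1}=1$. Chernoff's bound and a union bound give
$$v_j-v_i=(1+o_P(1))\frac{j-i}{n_k}\quad\text{uniformly over }j-i\ge n^{c/2}. \tag{C.3}$$

Set $\ell=n/m$ and $r_0=a+\lceil\ell/L\rceil$. Let $r_1$ be the first retained rank above $a+\ell L$. By (C.3), both $f_{r_0}$ and $f_{r_1}$ equal $-L+o_P(L)$.

With probability tending to one, $|B_a|<\frac12-2/L$. In that case $B_r=B_a+O(1/L)$ for $a\le r\le r_0$. Since $\max_r|f_r|=O_P(L)$,
$$f_{a+1}B_a+\sum_{r=a+1}^{r_1-1}B_r(f_{r+1}-f_r)=f_{r_0}B_a+O_P(1)+O(f_{r_1}-f_{r_0})=-LB_a+o_P(L).$$
The upper end contributes $-LB_b+o_P(L)$ in the same way.

The remaining sum consists of complete periods between consecutive retained ranks. On each period, $B_r$ rises linearly from $-\frac12$ to $\frac12$, up to a uniform $o(1)$. The corresponding values of $v$ and $1-v$ vary by factors $1+O_P(1/L)$. So does $\varphi(\Phi^{-1}(v))$, because this function is concave and vanishes at $0$ and $1$.

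Cut each period into $J$ nearly equal pieces, with $J$ fixed. By (C.3), the increments of $f$ over these pieces agree up to a uniform factor $1+o_P(1)$. A period therefore contributes, in absolute value, at most $1/J+o_P(1)$ times the increment of $f$ over it. The increments total $O_P(L)$ and $J$ is arbitrary. This proves (C.2).

The subjects with $|Z_i|>\sqrt L$ number $o_P(n)$ and occupy at most $2K$ intervals of ranks. Retained ranks are at least $\ell/2$ apart, so only $o_P(m)$ of these subjects are retained. Hence $Q=o_P(mL^2)$. Lemma 1 and (C.2) now give the joint limit.

Every subsequential limit law of $(\hat\alpha_{kS}-\alpha_k)/\sqrt{R_k}$ thus has second moment one. For each fixed truncation level, the supremum in (3) has upper limit at most one. A diagonal argument and Theorem 1 complete the proof. □

*Proof of Theorem 2(ii).* With probability tending to one, the fitted intercepts differ by more than $\gamma\lambda$. In a small neighbourhood of the screened oracle, the penalties between groups are then constant, and those within groups are at least $\lambda|\mu_i-\mu_j|/2$.

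The rest follows the argument of Ma and Huang (2017). The oracle residual vector $\hat{\boldsymbol e}$ is orthogonal to the retained covariates and group indicators. The proof of Lemma 1 and part (i) give $\max_i|\hat e_i|=O_P(L)$. By convexity, the squared loss can fall by at most
$$\sum_k\sum_{i\in S_k}|\hat e_i|\,|\mu_i-\bar\mu_{S_k}|\le\sum_k\frac{2\max_i|\hat e_i|}{m_k}\sum_{i<j,\ i,j\in S_k}|\mu_i-\mu_j|.$$
Since $m\lambda/L\to\infty$, the increase in the penalty dominates this quantity. □

*Proof of Corollary 1.* Sufficiency follows from Theorem 2. For necessity, dominated convergence transfers the assumed convergence to uniform $\boldsymbol t$. Theorem 1(i) and $m_1\le m$ then give
$$\limsup_n\mathbb P\big(|\hat\alpha_{1S}-\hat\alpha_1^{or}|\le L/(4m)\big)\le\tfrac12.$$
This forces $\sqrt nL/m\to0$, which is equivalent to $m^2/(n\log n)\to\infty$. □

## Appendix D. Proof of Theorem 3

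*Upper bound.* Apply (C.1) to the centred pseudo responses in group $k$. Their largest absolute value is $O_P(L)$ and their mean absolute value is $O_P(1)$. Their sum over $S_k$ is therefore $O_P(L)$. Also $m/m_k=O_P(1)$, and $\bar{\tilde y}_k-\alpha_k=O_P(n^{-1/2})$ by (A.1). All these bounds are uniform over $\mathcal P_n$.

*Lower bound.* Two Gaussian models whose values of $\alpha_1$ differ by $n^{-1/2}$ are within total variation $1/2$, by Pinsker's inequality. Under one of them, any estimator errs by at least $n^{-1/2}/2$ with probability at least $1/4$. It remains to obtain the term $L/m$.

As in lower bounds for quadrature (Kiefer, 1957; Novak, 1992), we hide a perturbation between the sampled nodes. Here it must also preserve the fitted regression and the entire ranking.

*Step 1: the models.* Let $J=2p$, and let $\kappa,c_1\in(0,1)$ be small constants. Draw $\boldsymbol t$ uniformly from $\Pi$ and $\boldsymbol\theta$ uniformly from $[0,1)^J$. Independently give each subject a type $j_i\in\{0,\dots,J\}$, where each nonzero type has probability $\kappa/(Jm)$. Put
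$$h=\frac{c_1\sqrt{\log m}}{2J+1},\qquad Y_i=\begin{cases}h(2j_i+\theta_{j_i}),&j_i\ge1,\\0,&j_i=0.\end{cases}$$
Let $e_i$ be independent and uniform on $[-\frac12,\frac12]$. With $s_1=1$ and $s_k=-1$ for $k\ge2$, define
$$\epsilon_i=s_{g_i}(e_i+Y_i-\mathbb E_{\boldsymbol\theta}Y_1),\qquad\alpha_k=4k\sqrt{\log n}+s_k\mathbb E_{\boldsymbol\theta}Y_1.$$

For each $\boldsymbol\theta$, the errors are centred and have a common variance. Also $\mathbb E_{\boldsymbol\theta}\exp(Y_i^2/c_1^2)\le1+\kappa\le2$. This implies that $Y_i-\mathbb E_{\boldsymbol\theta}Y_i$ is sub-Gaussian with variance proxy at most an absolute constant times $c_1^2$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). For small $c_1$ and large $n$, all these models belong to $\mathcal P_n$.

The responses are $y_i=4g_i\sqrt{\log n}+s_{g_i}(e_i+Y_i)$. Call the subjects with a given label and type a *cell*. Cell centres are at least $h\to\infty$ apart, in an order that does not depend on $\boldsymbol\theta$. On the event $\max_i|\boldsymbol x_i^T\hat{\boldsymbol\beta}_{ols}|\le1$, the cells occupy consecutive blocks of ranks in this order. By (A.1), this event has probability tending to one.

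*Step 2: the screen misses the nonzero types.* With probability tending to one, at most $2\kappa n/m$ subjects have nonzero type. Their ranks then lie within $2\kappa n/m$ of one of $N_1,\dots,N_{K-1}$. Each such $N_k$ is independent of $A$, and
$$\mathbb P(N_k=r)\le C\int_0^1\binom nru^r(1-u)^{n-r}\,du=\frac C{n+1}.$$
A union bound shows that $A$ selects a subject of nonzero type with probability at most $C\kappa+o(1)$. The set $T$ is independent of the types and does so with probability at most $\kappa$.

*Step 3: a direction that the regression cannot see.* Let $\boldsymbol D$ be the $p\times J$ matrix whose $j$th column is $\sum_{i:j_i=j}s_{g_i}\boldsymbol x_i$. Let $\boldsymbol P$ be the orthogonal projection onto its kernel. Changing the sign of a column preserves the law of $\boldsymbol D$, so the off-diagonal entries of $\boldsymbol P$ have mean zero. Therefore
$$\mathbb E\,\boldsymbol1^T\boldsymbol P\boldsymbol1=\mathbb E\operatorname{tr}\boldsymbol P\ge J/2.$$
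Since $0\le\boldsymbol1^T\boldsymbol P\boldsymbol1\le J$, we have $\boldsymbol1^T\boldsymbol P\boldsymbol1\ge J/4$ with probability at least $1/3$.

Put $\boldsymbol u=\boldsymbol P\boldsymbol1/(20J)$, so that $\sum_j|u_j|\le1/20$. Let $\boldsymbol\theta'=\boldsymbol\theta+\boldsymbol u$ modulo one in each coordinate. The vector $\boldsymbol u$ does not depend on $\boldsymbol\theta$. Replacing $\boldsymbol\theta$ by $\boldsymbol\theta'$, with all other underlying variables fixed, therefore preserves the law of the experiment. Moreover, $\boldsymbol\theta'=\boldsymbol\theta+\boldsymbol u$ with probability at least $19/20$.

*Step 4: conclusion.* For small $\kappa$ and large $n$, the favourable events of Steps 1–3 occur together with probability at least
$$\tfrac13-\tfrac1{20}-C\kappa-o(1)\ge\tfrac14.$$
On their intersection, the replacement changes $\boldsymbol X^T\boldsymbol y$ by $h\boldsymbol D\boldsymbol u=\boldsymbol0$. Thus $\hat{\boldsymbol\beta}_{ols}$ is unchanged. Each cell is translated by a constant, so the ranking and $S$ are unchanged. All retained subjects have type zero, so their responses are unchanged too.

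The estimator thus takes the same value in both experiments, while $\alpha_1$ changes by
$$\frac{\kappa h}{Jm}\boldsymbol1^T\boldsymbol u\ge\frac{\kappa h}{80Jm}.$$
The two experiments have the same law. The error is therefore at least $\kappa h/(160Jm)$ with probability at least $1/8$, on average over $(\boldsymbol t,\boldsymbol\theta)$ and hence for some model in $\mathcal P_n$. Since $h$ is a constant multiple of $L$, taking the larger of the two lower bounds proves the theorem. □

## References

P. Gaillard, S. Gerchinovitz and É. de Montbrun. Adaptive approximation of monotone functions. arXiv:2309.07530, 2023.

J. Kiefer. Optimum sequential search and approximation methods under minimum regularity assumptions. *Journal of the Society for Industrial and Applied Mathematics*, 5:105–136, 1957.

K. Kiêu, S. Souchet and J. Istas. Precision of systematic sampling and transitive methods. *Journal of Statistical Planning and Inference*, 77:263–279, 1999.

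E. H. Lieb and M. Loss. *Analysis*, second edition. American Mathematical Society, 2001.

S. Ma and J. Huang. A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112:410–423, 2017.

F. Mosteller. On some useful "inefficient" statistics. *Annals of Mathematical Statistics*, 17:377–408, 1946.

E. Novak. Quadrature formulas for monotone functions. *Proceedings of the American Mathematical Society*, 115:59–68, 1992.

L. Plaskota and G. W. Wasilkowski. Adaption allows efficient integration of functions with unknown singularities. *Numerische Mathematik*, 102:123–144, 2005.

J. Shao, R. Dong and Z. Zheng. Screened pairwise fusion for subgroup analysis. Manuscript.

B. G. Stokell, R. D. Shah and R. J. Tibshirani. Modelling high-dimensional categorical data using nonconvex fusion penalties. *Journal of the Royal Statistical Society: Series B*, 83:579–611, 2021.

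R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Wang, M. Yang and J. Stufken. Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, 114:393–405, 2019.

M. Yang, W. Zheng, J. Stufken, M.-C. Chang, T. Tian and X. Wang. Nearly optimal subdata selection. arXiv:2604.23930, 2026.

F. Yates. Systematic sampling. *Philosophical Transactions of the Royal Society A*, 241:345–377, 1948.
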